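# On the information in the empirical diagonal of Archimedean copulas: Exact minimax risk for the non-parametric estimation of smooth generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a smooth Archimedean generator can be estimated from the diagonal section of the rank-based empirical copula, in any dimension $d\ge2$. Generators are standardized at $t=1$ and have $m+1$ bounded derivatives, $m\ge d$, which excludes upper tail dependence. We work in neighbourhoods of a generator with regular exponential or polynomial decay, such as the independence or Clayton generator. At integer powers of $d$, the quadratic risk is $O(1/n)$. At every other $t>0$, the local minimax risk is of exact order $(\ln n)/n$. We find the constant and attain it with an explicit estimator. A lower bound of the same order holds for every interior off-diagonal value of the copula. If the diagonal is computed with the true margins instead of the ranks, the minimax risk for the generator between the powers of $d$ is at least of order $n^{-2m/(2m+1)}$.

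**Keywords:** Archimedean copulas, self-nested diagonal, ranks, Fisher information, minimax lower bound.

## 1 Introduction

### 1.1 Basic notions and setting

Let $d\ge2$. A (strict) *generator* is a decreasing bijection $\psi:[0,\infty)\to(0,1]$ such that
$$C_\psi(u_1,\dots,u_d)=\psi\big(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d)\big)$$
is a copula. For $\psi$ of class $C^d$, this holds when $(-1)^k\psi^{(k)}\ge0$ for $k\le d$ (McNeil and Nešlehová (2009), Theorem 2.2). Rescaling the argument of $\psi$ does not change $C_\psi$. We therefore fix $u_0\in(0,1)$ and call $\psi$ *standardized* if $\psi(1)=u_0$.

Let $U_1,\dots,U_n$ be a sample from $C_\psi$, and let $R_{ij}$ be the rank of $U_{ij}$ among $U_{1j},\dots,U_{nj}$. These ranks are observable under unknown continuous margins. The diagonal $\delta(u)=C_\psi(u,\dots,u)$ is estimated by the *empirical diagonal*
$$\widehat\delta(k/n)=\tfrac1n\,\#\{i:\max_jR_{ij}\le k\},\qquad k=0,\dots,n,$$
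which we interpolate linearly.

Since $\delta(\psi(t))=\psi(td)$, the value $\psi(d^j)$ is the $j$-th iterate of $\delta$ at $u_0$. We call the points $d^j$, $j\in\mathbb Z$, the *nodes*. Di Bernardino and Rullière (2013) estimate $\psi$ at the nodes by the iterates of $\widehat\delta$, which they call self-nested diagonals, and they interpolate in between.

### 1.2 Some open points and main result

This method raises three questions.

i) *The interpolation problem.* Between nodes, the confidence bands of Di Bernardino and Rullière (2013, Proposition 4.1) assume a perfect interpolation function, which depends on the unknown generator. What can be achieved without it?

ii) *The efficiency problem.* Those authors point out that using only the diagonal may be inefficient. Does this cost a constant, or does it change the rate?

iii) *The rank problem.* The statistic $\widehat\delta$ is not the empirical distribution function of a sample from $\delta$, and its law involves the whole copula. Two copulas with close diagonals therefore do not by themselves give a lower bound.

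Earlier work deals mostly with identification. Sungur and Yang (1996) proposed basing inference on the diagonal, and Hofert et al. (2013) study a parametric estimator of this kind. If $|\psi'(0)|<\infty$, the diagonal determines the generator (Wysocki (2012), Erdely et al. (2014)), through a limit of the type introduced by Koenigs (1884). Without this condition, log-periodic changes of the argument of $\psi$ give counterexamples; see Alsina et al. (2006, Section 3.8), Segers (2011) and Jimenez and Laverny (2026). Estimators that use more than the diagonal are given by Genest and Rivest (1993) and Genest et al. (2011). We know of no earlier optimal rate for estimating a smooth generator from $\widehat\delta$.

We answer the three questions in the following identifiable model.

**Definition 1.1 (Regular generators).** Let $m\ge d$ be an integer. A generator $\phi\in C^{m+1}[0,\infty)$ is *$m$-regular* if, with either $\lambda(t)\equiv1$ or $\lambda(t)=1/(1+t)$, there is $M$ such that
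$$M^{-1}\lambda^k\phi\le(-1)^k\phi^{(k)}\le M\lambda^k\phi,\qquad k=1,\dots,m+1.\tag{1}$$
For such a $\phi$, standardized, $\mathcal V_\rho$ is the set of standardized generators $\psi\in C^{m+1}[0,\infty)$ with $\|\psi^{(k)}-\phi^{(k)}\|_\infty\le\rho$ for $0\le k\le m+1$.

The independence generator and the positively dependent Clayton, Frank and Ali-Mikhail-Haq generators are $m$-regular for every $m$ (see the Annex). For $t=a\,d^j$ with $a\in[1,d)$ and $j\in\mathbb Z$, set
$$c_\psi=\frac{\psi''(0)}{\psi'(0)^2},\qquad \sigma^2_\psi(t)=c_\psi\,\big(t\psi'(t)\big)^2\,\frac{(a-1)(d-a)}{2\,a\,d\ln d}.$$

**Theorem 1.1 (Exact local minimax risk).** *Let $m\ge d\ge2$, let $\phi$ be standardized and $m$-regular, and suppose that $t>0$ is not a node. Put*
$$\mathcal R_n(\rho)=\inf_{\widehat\psi}\ \sup_{\psi\in\mathcal V_\rho}\mathbb E_\psi\big(\widehat\psi(t)-\psi(t)\big)^2,$$
*where the infimum is over all functions of $\widehat\delta$. Then*
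$$\lim_{\rho\downarrow0}\liminf_{n\to\infty}\frac{n}{\ln n}\mathcal R_n(\rho)=\lim_{\rho\downarrow0}\limsup_{n\to\infty}\frac{n}{\ln n}\mathcal R_n(\rho)=\frac{\sigma^2_\phi(t)}{m}>0.$$

Thus no interpolation, and no other use of $\widehat\delta$, has risk $O(1/n)$ locally uniformly between nodes. Additional finite smoothness improves only the constant.

### 1.3 Organization of the paper

Section 2 bounds the information in $\widehat\delta$ by exchanging coordinates between observations. Section 3 proves the lower bound in Theorem 1.1 (Proposition 3.2), and lower bounds for copula values and for known margins. Section 4 proves the upper bound (Proposition 4.1).

Throughout, $\ell=\ln d$ and $L=\ln n$. Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $n$.

## 2 Information in the empirical diagonal

Let $Z_1,\dots,Z_n$, $n\ge2$, be independent, with a positive density $p$ on $\mathbb R_+^d$ whose margins have a common distribution function $F$. Let $\mathcal T$ be the multiset of the $n$ row minima of the ranks. When $Z_{ij}=\psi^{-1}(U_{ij})$, observing $\mathcal T$ is equivalent to observing $\widehat\delta$.

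Write $\|f\|^2=\int f^2$ and $\|f\|_*^2=\int f^2/p$, and define
$$J(f)^2=\operatorname{Var}\Big(\mathbb E\Big[\sum_{i=1}^n\frac{f(Z_i)}{p(Z_i)}\ \Big|\ \mathcal T\Big]\Big).$$
If $f/p$ is the score of a model, $J(f)^2$ is the Fisher information in $\mathcal T$. The map $J$ is a seminorm, and
$$J(f)\le\sqrt n\,\|f\|_*.\tag{2}$$

**Definition 2.1 (Balanced functions).** Let $A_i=\{z:z_i=\min_jz_j\}$. An integrable function $f$ is *balanced* if, for each $i$, all one-dimensional marginals of $f1_{A_i}$ vanish.

A symmetric $f$ is balanced as soon as its marginals vanish and the image of $f(z)\,\mathrm dz$ under $z\mapsto\min_jz_j$ is zero. Indeed, the $j$-th marginal of $f1_{A_j}$ is then zero. The $j$-th marginals of the $f1_{A_i}$, $i\ne j$, are equal and sum to zero.

For balanced functions, (2) can be much improved. The proof uses antisymmetric functions, as in Stein (1986), and margin-preserving exchanges, as for contingency tables (Diaconis and Sturmfels (1998)). A related loss of information occurs for broken samples, which Bai and Hsing (2005) and Jiao et al. (2025) treat by second-moment calculations under independence.

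**Proposition 2.1 (Exchange inequality).** *Let $b\ge3$, $0<w\le1/2$, and $p\ge p_*>0$ on $[0,b]^d$. Let $\mathcal N$ be the set of points whose two smallest coordinates differ by less than $2w$. If $f$ is bounded, balanced and supported in $[0,b-2]^d$, then*
$$J(f)^2\lesssim\frac{b^{2d}}{p_*^4}\Big(n\|f1_{\mathcal N}\|^2+\frac{\|f\|^2}{w}+\frac{n^2}{w^2}\|f\|_\infty^2\,e^{-np_*^2w^2/2}\Big),$$
*with a constant depending only on $d$.*

**Proof:** *Step 1: a kernel.* Let $\nu_1$ be the uniform density on $[0,w]$, let $\nu_2,\dots,\nu_d$ be uniform on $[b-1,b]$, and put $\nu=\nu_1\otimes\dots\otimes\nu_d$. Define
$$f_1=f1_{A_1\setminus\mathcal N},\qquad f_j(z)=\nu_j(z_j)\int f_{j-1}(z)\,\mathrm dz_j\quad(2\le j\le d).$$
Let $\mu_j$ be the $j$-th marginal of $f_1$, let $\mu=\int f_1$, and let $e_j(z)=\mu_j(z_j)\prod_{l\ne j}\nu_l(z_l)$. In particular, $f_d=e_1$.

For $j\ge2$, let $\sigma_j$ exchange the $j$-th coordinates of a pair $(z,z')$, and put
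$$k_j=f_{j-1}\otimes\nu-(f_{j-1}\otimes\nu)\circ\sigma_j.$$
Then $k_j\circ\sigma_j=-k_j$, and
$$\int k_j(z,z')\,\mathrm dz'=f_{j-1}(z)-f_j(z),\qquad\int k_j(z',z)\,\mathrm dz'=\mu\nu(z)-e_j(z).$$
Summed over $j\ge2$, these two expressions add up to $f_1-e$, where $e=\sum_{j=1}^de_j-(d-1)\mu\nu$.

The kernel $H(z,z')=\sum_{j\ge2}k_j(z,z')/(p(z)p(z'))$ has mean zero. The decomposition of Hoeffding (1948) gives
$$W:=\frac1{n-1}\sum_{i\ne i'}H(Z_i,Z_{i'})=\sum_i\frac{(f_1-e)(Z_i)}{p(Z_i)}+W',\tag{3}$$
where $W'$ is defined like $W$ with the doubly centred kernel. Its terms for different unordered pairs are uncorrelated. Since $\|f_j\|^2\le b^d\|f\|^2$ and $\|\nu\|^2=1/w$,
$$\mathbb EW'^2\le4\,\mathbb EH(Z_1,Z_2)^2\lesssim b^dp_*^{-2}\|f\|^2/w.\tag{4}$$

*Step 2: conditioning $W$ on $\mathcal T$.* Let $\Omega$ be the event that all $d$ empirical margins are uniformly within $p_*w/2$ of $F$. The Dvoretzky-Kiefer-Wolfowitz inequality (Massart (1990)) gives $\mathbb P(\Omega^c)\le2d\,e^{-np_*^2w^2/2}$.

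We have $F'\ge p_*$ on $[0,b]$. Hence, on $\Omega$, every row in the set
$$B=\{z\in[0,b]^d:\ z_l\ge z_1+w\text{ for all }l\ge2\}$$
attains its minimal rank in the first column.

If $k_j(z,z')\ne0$, then $z$, $z'$ and both points of $\sigma_j(z,z')$ lie in $B$. To check this, suppose by antisymmetry that $f_{j-1}(z)\nu(z')\ne0$. Then $z,z'\in B$. After the exchange, $z$ receives a coordinate at least $b-1\ge z_1+w$, and $z'$ receives $z_j\ge2w\ge z'_1+w$.

An exchange within column $j\ge2$ preserves $\Omega$, the first column, and the ranks of all other rows. On $\Omega\cap\{k_j(Z_i,Z_{i'})\ne0\}$, exchanging $Z_{ij}$ and $Z_{i'j}$ therefore preserves $\mathcal T$. It also preserves Lebesgue measure. For any function $\Phi$, the integral
$$\int\Phi(\mathcal T)\,1_\Omega\,k_j(z^{(i)},z^{(i')})\prod_{l\ne i,i'}p(z^{(l)})\ \mathrm dz^{(1)}\cdots\mathrm dz^{(n)}$$
thus equals its own negative. Consequently $\mathbb E[W1_\Omega\mid\mathcal T]=0$, and
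$$\mathbb E\big(\mathbb E[W\mid\mathcal T]^2\big)\le n^2\|H\|_\infty^2\,\mathbb P(\Omega^c),\qquad\|H\|_\infty\lesssim b^dp_*^{-2}\|f\|_\infty/w.$$
With (3) and (4), this bounds $J(f_1-e)^2$ by the last two terms of the claim.

*Step 3: the remainder.* Since $f$ is balanced, $-\mu_j$ is the $j$-th marginal of $f1_{A_1\cap\mathcal N}$. In $A_1\cap\mathcal N$, the coordinate $z_1$ ranges over an interval of length at most $2w$ when the others are fixed. By the Cauchy-Schwarz inequality,
$$\|\mu_1\|^2\le b^d\|f1_{\mathcal N}\|^2,\qquad\max\big(\mu^2,\|\mu_2\|^2,\dots,\|\mu_d\|^2\big)\le2wb^d\|f1_{\mathcal N}\|^2.$$
The factor $w$ cancels $\|\nu_1\|^2=1/w$, so $\|e\|^2\lesssim b^d\|f1_{\mathcal N}\|^2$.

Repeat the construction on $A_2,\dots,A_d$. What remains of $f$ is $f1_{\mathcal N}$ plus $d$ functions of the type $e$, all supported in $[0,b]^d$. Applying (2) to it gives the first term of the claim. □

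## 3 Lower bounds

In this section $\phi$ is standardized and $m$-regular, with $m\ge d$.

### 3.1 Transformed generators

We use the log-periodic transformations behind the counterexamples of Section 1.2, switched off near the origin so that the generator stays smooth.

Let $x_*\in(0,1)$. Let $Q$ be a smooth function that vanishes on $(-\infty,\ln x_*]$, with derivatives of orders $0,\dots,m+1$ bounded by a fixed constant. Put $q(t)=tQ(\ln t)$, and let $h_\theta$ be its flow: $\partial_\theta h_\theta=q(h_\theta)$ and $h_0(t)=t$. Define
$$\psi_\theta=\phi\circ h_\theta,\qquad\bar\psi_\theta(t)=\psi_\theta\big(t\,h_{-\theta}(1)\big).$$
Thus $\bar\psi_\theta$ is the standardized version of $\psi_\theta$.

**Lemma 3.1 (Admissibility).** *Let $\epsilon=|\theta|x_*^{-m}$. For small $\epsilon$, $\psi_\theta$ is a generator, equals $\phi$ on $[0,x_*]$, and satisfies (1) with $2M$ in place of $M$. As $\epsilon\to0$, the derivatives of orders $0,\dots,m+1$ of $\psi_\theta$ and $\bar\psi_\theta$ converge uniformly to those of $\phi$. For fixed $t>0$,*
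$$\partial_\theta\bar\psi_\theta(t)=t\phi'(t)\big[Q(\ln t)-Q(0)\big]+O(|\theta|).\tag{5}$$

**Proof:** The map $s\mapsto\ln h_\theta(e^s)$ is the flow of $Q$. By Gronwall's lemma it differs from the identity by $O(|\theta|)$ in $C^{m+1}$. Hence the $k$-th derivative of $h_\theta(t)-t$ is $O(|\theta|t^{1-k})$ for $0\le k\le m+1$, and it vanishes for $t\le x_*$.

For $t\ge x_*$ we have $t\lambda(t)\ge x_*/2$. Faà di Bruno's formula and (1) give
$$\psi_\theta^{(k)}=\phi^{(k)}(h_\theta)+\sum_{i=1}^k\phi^{(i)}(h_\theta)\,O(|\theta|t^{i-k})=\phi^{(k)}(h_\theta)\big(1+O(\epsilon)\big).$$
Since $h_\theta(t)=t(1+O(|\theta|))$, this proves (1) for $\psi_\theta$. Uniform convergence follows because each $\phi^{(k)}$ is continuous and tends to zero at infinity. Equation (5) is the chain rule. □

Fix a small $\theta$ and write $\psi=\psi_\theta$. We use the coordinates $z_j=\psi^{-1}(u_j)$, with $S=z_1+\dots+z_d$. The density of an observation is then $p(z)=(-1)^d\psi^{(d)}(S)$.

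The flow property gives $\partial_\theta\psi_\theta=\psi_\theta'\,q$. Differentiating the copula at fixed $u$, we obtain
$$\partial_\theta C_{\psi_\theta}(u)=D(z):=\psi'(S)\Big[q(S)-\sum_jq(z_j)\Big].\tag{6}$$
The copula is jointly $C^{d+1}$ in $(\theta,u)$ for $u\in(0,1)^d$. The score is therefore $g/p$, where $g=(-1)^d\partial_1\cdots\partial_dD$.

For a set $I$ of $k$ distinct indices, $0\le k\le d$,
$$\partial_ID=(\psi'q)^{(k)}(S)-\psi^{(k+1)}(S)\sum_jq(z_j)-\psi^{(k)}(S)\sum_{j\in I}q'(z_j).$$
This vanishes for $S\le x_*$. From $|q^{(i)}(t)|\lesssim t^{1-i}$ and (1),
$$|\partial_ID|\lesssim S^{1-k}\quad(S\le1),\qquad|\partial_ID|\lesssim S\,\lambda(S)^{k+1}\psi(S)\quad(S\ge1).\tag{7}$$

### 3.2 Information along a slowly tapered transformation

Fix $0<\gamma'<\gamma<1/(2m)$. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,-\gamma]$ and to $1$ on $[-\gamma',\infty)$. Let $P$ be smooth and $\ell$-periodic, and write $\|P\|_H^2=\int_0^\ell(P^2+P'^2)$. We take
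$$Q(s)=\zeta(s/L)P(s),\qquad x_*=n^{-\gamma},\qquad|\theta|\le\theta_n=L/\sqrt n.$$
Then $\theta_nx_*^{-m}\to0$, so Lemma 3.1 applies. Let $I_n(\theta)=J(g)^2$ be the Fisher information in $\widehat\delta$.

**Proposition 3.1 (Information bound).**
$$\limsup_{n\to\infty}\ \frac Ln\sup_{|\theta|\le\theta_n}I_n(\theta)\le\frac{d\,\ell}{(d-1)c_\phi}\,\|P\|_H^2\int\zeta'^2.$$

**Proof:** All estimates are uniform in $\theta$. We split $g$ into a balanced part, handled by Proposition 2.1, and small parts, handled by (2).

*Step 1: truncation.* By (1), $\ln(1/\psi(t))\asymp\int_0^t\lambda\ge t\lambda(t)$. Define $T$ by $\psi(T)=L^{-4}$, and put $b=2T+2$. For either choice of $\lambda$ we have $T\to\infty$, $b\le L^{O(1)}$, and $p\ge p_*=L^{-O(1)}$ on $[0,b]^d$.

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$D_1(z)=D(z)\prod_j\chi(z_j/T),\qquad g_1=(-1)^d\partial_1\cdots\partial_dD_1.$$
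Then $g_1=g$ for $S\le T$. On $[0,2T]^d$ we have $1/T\lesssim\lambda(S)$. Leibniz's rule and (7) give $|g|+|g_1|\lesssim S\lambda(S)p$ for $S\ge1$. Using $\lambda\psi\lesssim|\psi'|$, we obtain
$$\|g-g_1\|_*^2\lesssim\int_T^\infty(S\lambda)^{d+1}\lambda\psi\,\mathrm dS\lesssim\int_0^{L^{-4}}\ln^{d+1}(1/u)\,\mathrm du=o(1/L).\tag{8}$$

*Step 2: the marginals of $g_1$.* The integral of $g_1$ over $\{z':z'\ge z\}$ is $D_1(z)$. Since $D_1(x,0,\dots,0)=0$, the marginals of $g_1$ vanish. Its image under the minimum has density $G(x)=-\frac{\mathrm d}{\mathrm dx}D_1(x,\dots,x)$. With $s=\ln x$, periodicity of $P$ gives
$$D_1(x,\dots,x)=xd\,\psi'(xd)\,P(s)\Big[\zeta\Big(\frac{s+\ell}L\Big)-\zeta\Big(\frac sL\Big)\Big].$$
Thus $G$ is supported in $[n^{-\gamma}/d,\,n^{-\gamma'}]$, it satisfies $\int G=0$, and
$$G(x)=\frac{d\,\ell\,|\phi'(0)|}L\,\zeta'(s/L)\,(P+P')(s)+O(L^{-2}).$$
The mean of $(P+P')^2$ over a period is $\|P\|_H^2/\ell$. Summing period by period,
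$$\int\frac{G(x)^2}x\,\mathrm dx=\frac{d^2\ell\,\phi'(0)^2}L\,\|P\|_H^2\int\zeta'^2+o(1/L).\tag{9}$$

*Step 3: a small function with the same marginals.* Fix $A>1$. For $d\ge3$, let $v$ be the probability density $(-1)^d\phi^{(d)}(\sum_l y_l)/\omega$ on $[1/A,A]^{d-2}$. Its normalizing constant $\omega$ tends to $\phi''(0)$ as $A\to\infty$. For $d=2$, put $v=1$ and $\omega=\phi''(0)$.

Let $\widetilde G(x)=\int_x^\infty G(y)y^{-1}\mathrm dy$. This function is $O(1)$, is supported in $[0,n^{-\gamma'}]$, and satisfies $\int\widetilde G=\int G=0$. Define the symmetric functions
$$r_1(z)=-\frac1{d(d-1)}\sum_{i\ne j}1_{\{z_i<z_j\}}\frac{G(z_j)}{z_j}\,v\big((z_l)_{l\ne i,j}\big),$$
$$r_2(z)=\frac1d\sum_i(G+\widetilde G)(z_i)\prod_{l\ne i}1_{[1,2]}(z_l).$$
For large $n$, the coordinate $z_i$ is the minimum in each summand. The images of $r_1$ and $r_2$ under the minimum are therefore $-\widetilde G$ and $G+\widetilde G$.

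Since $\int G=\int\widetilde G=0$, the $d$ marginals of $r_1$ sum to $-\widetilde G-G$, and those of $r_2$ sum to $G+\widetilde G$. By symmetry, each marginal of $r_1+r_2$ vanishes. Hence
$$f=g_1-r_1-r_2\quad\text{is balanced.}$$

The summands of $r_1$ have disjoint supports, on which $p=(1+o(1))\,\omega v$ by Lemma 3.1. On the support of $r_2$, $p$ is bounded below. Therefore
$$\|r_1\|_*^2=\frac{1+o(1)}{d(d-1)\,\omega}\int\frac{G(x)^2}x\,\mathrm dx,\qquad\|r_2\|_*^2\lesssim n^{-\gamma'}.\tag{10}$$

*Step 4: the balanced part.* For large $n$, $f$ is supported in $[0,b-2]^d$, and (7) gives
$$|f(z)|\lesssim\max(S,n^{-\gamma})^{1-d}+n^\gamma.$$
Take $w=L/(p_*\sqrt n)$. On $A_1$, bound $S$ below by $S'=z_2+\dots+z_d$, and note that
$$\int_{\mathbb R_+^{d-1}}\max(S',n^{-\gamma})^{2-2d}\,\mathrm dz_2\cdots\mathrm dz_d\lesssim n^{\gamma(d-1)}.$$
Integration in $z_1$ contributes a factor at most $b$, or at most $2w$ on $\mathcal N$. By symmetry,
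$$\|f\|^2\le L^{O(1)}n^{\gamma d},\qquad\|f1_{\mathcal N}\|^2\le L^{O(1)}\,w\,n^{\gamma d}.$$
Proposition 2.1 yields $J(f)^2\le L^{O(1)}n^{1/2+\gamma d}$. This is $o(n/L)$, because $\gamma d\le\gamma m<1/2$.

Finally,
$$J(g)\le J(f)+\sqrt n\,\big(\|g-g_1\|_*+\|r_1\|_*+\|r_2\|_*\big).$$
Insert (8), (9) and (10), let $n\to\infty$, and then let $A\to\infty$. □

### 3.3 Minimax risks

We use the van Trees inequality (Gill and Levit (1995)), with the squared-cosine prior on $[-\theta_n,\theta_n]$. Suppose that the likelihood and a real target $\Psi$ are absolutely continuous in $\theta$, and that the score is centred with variance $I_n(\theta)$. Then every estimator satisfies
$$\sup_\theta\mathbb E_\theta\big(\widehat\Psi-\Psi(\theta)\big)^2\ge\frac{(\text{prior mean of }\Psi')^2}{\sup_\theta I_n(\theta)+\pi^2/\theta_n^2}.\tag{11}$$
For fixed $n$, the norm $\|g\|_*$ is bounded in $\theta$ by (7) and (8). By Fubini's theorem, the finitely many probabilities defining the law of $\widehat\delta$ are absolutely continuous and can be differentiated under the integral sign. Thus (11) applies.

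The same periodic function governs both bounds in Theorem 1.1. Let $\Gamma(s)=\sum_{k\in\mathbb Z}e^{-|s+k\ell|}$. Summing two geometric series gives, for $a\in[1,d]$,
$$\Gamma(\ln a)=\frac{a+d/a}{d-1},\qquad\Gamma(0)-\Gamma(\ln a)=\frac{(a-1)(d-a)}{a(d-1)}.\tag{12}$$

**Proposition 3.2 (Lower bound for the generator).** *For every $\rho>0$ and every $t>0$ that is not a node,*
$$\liminf_{n\to\infty}\frac nL\,\mathcal R_n(\rho)\ge\frac{\sigma_\phi^2(t)}m.$$

**Proof:** By Lemma 3.1, $\bar\psi_\theta\in\mathcal V_\rho$ for $|\theta|\le\theta_n$ and large $n$. Also $\theta_n^{-2}=o(n/L)$. By (5), (11) and Proposition 3.1, for $P\neq0$ the lower limit is at least
$$\big(t\phi'(t)\big)^2\,\frac{(d-1)c_\phi}{d\,\ell\int\zeta'^2}\cdot\frac{\big(P(\ln t)-P(0)\big)^2}{\|P\|_H^2}.$$

Taking $\zeta$ close to the linear ramp on $[-1/(2m),0]$ makes $\int\zeta'^2$ arbitrarily close to $2m$.

On the circle of length $\ell$, $\Gamma-\Gamma''$ is twice the Dirac mass at $0$. Hence $\langle P,\Gamma(\cdot-s)\rangle_H=2P(s)$, and the functional $P\mapsto P(s)-P(0)$ has squared norm $\Gamma(0)-\Gamma(s)$. Smooth functions are dense for $\|\cdot\|_H$. Taking the supremum over $P$ and using (12) gives the result. □

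The loss does not come from the standardization of generators, as the next result shows.

**Corollary 3.1 (Values of the copula).** *Let $\rho>0$, and suppose that the coordinates of $u\in(0,1)^d$ are not all equal. Then, with the infimum over functions of $\widehat\delta$,*
$$\liminf_{n\to\infty}\ \frac nL\ \inf_{\widehat C}\sup_{\psi\in\mathcal V_\rho}\mathbb E_\psi\big(\widehat C-C_\psi(u)\big)^2>0.$$

**Proof:** Let $z_j=\phi^{-1}(u_j)$, $S=\sum_jz_j$, and $P(s)=\cos(2\pi(s-\ln S)/\ell)$. By (6), the derivative of the target converges, uniformly in $|\theta|\le\theta_n$, to
$$\phi'(S)\sum_jz_j\big(1-P(\ln z_j)\big).$$
All summands are nonnegative. The largest $z_j$ satisfies $1/d<z_j/S<1$, so its summand is positive. Apply (11) and Proposition 3.1. □

By comparison, the full empirical copula estimates $C_\psi(u)$ with risk $O(1/n)$, uniformly in $\psi$.

**Proposition 3.3 (Diagonal computed with the true margins).** *Let $\rho>0$, and suppose that $t>0$ is not a node. For estimators of $\psi(t)$ based only on the variables $\max_jU_{ij}$, $1\le i\le n$, the minimax quadratic risk over $\mathcal V_\rho$ is at least $c\,n^{-2m/(2m+1)}$ for some $c>0$ and all large $n$.*

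**Proof:** Take $x_*=n^{-1/(2m+1)}$ and $Q(s)=\zeta_0(s-\ln x_*)P(s)$. Here $P$ is smooth and $\ell$-periodic with $P(\ln t)\ne P(0)$, and $\zeta_0$ is smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take $\theta_n=c'x_*^m$, with $c'$ so small that $\bar\psi_\theta\in\mathcal V_\rho$.

In the coordinate $x=\psi^{-1}(\max_jU_j)$, an observation has density $d\,|\psi'(xd)|$. Its score is $-\frac{\mathrm d}{\mathrm dx}D(x,\dots,x)$ divided by this density. The score is bounded, and by periodicity it vanishes for $x>ex_*$. The total information is therefore $O(nx_*)=O(x_*^{-2m})$. Equations (5) and (11) conclude the proof. □

**Remark 1 (Ranks and known margins).** Ranks can reduce asymptotic variances in copula models; see Genest and Segers (2009). Here they reduce the risk by a power of $n$. The reason appears in the proof of Lemma 4.1: each column of ranks has deterministic counts, so only the rare joint exceedances produce noise.

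## 4 Non-parametric estimation

### 4.1 An estimator of the generator

We descend along the self-nested diagonals to a scale where the generator is nearly polynomial, interpolate there, and come back up. This is a finite-depth version of Koenigs' limit, with a Richardson-type bias correction.

Put $\widehat\Delta(x)=1-\widehat\delta(1-x)$ and $\widehat\Delta^{-1}(y)=\inf\{x:\widehat\Delta(x)\ge y\}$. Powers denote iterates. Since $\widehat\Delta$ is continuous and onto $[0,1]$, the composition $\widehat\Delta\circ\widehat\Delta^{-1}$ is the identity.

**Definition 4.1 (Interpolation at depth $K$).** Let $K=\lfloor L/(2m\ell)\rfloor$ and $\widehat y_k=\widehat\Delta^{-k}(1-u_0)$. Let $\Pi$ be the polynomial of degree at most $m$ with
$$\Pi(0)=0,\qquad\Pi(d^{-i})=\widehat y_{K+i}\quad(0\le i\le m-1).$$
For $t=a\,d^j$ with $a\in[1,d)$, set
$$\widehat\psi(t)=1-\widehat\Delta^{K+j}\big(\Pi(a)\big),$$
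where $\Pi(a)$ is clipped to $[0,1]$.

At a node $d^j$ with $j\ge-K$, this equals $1-\widehat\Delta^j(1-u_0)$. It is then the estimator of Di Bernardino and Rullière (2013), applied to the interpolated empirical diagonal.

### 4.2 Risk and limit law

Fix $t>0$ and a standardized $m$-regular $\phi$, with $m\ge d$. Put $t_*=4d\max(t,1)$ and take $\rho\le|\phi'(t_*)|/2$. All estimates below are uniform in $\psi\in\mathcal V_\rho$, for large $n$. Define
$$F=1-\psi,\qquad\Delta(x)=1-\delta(1-x),\qquad\tau=\ln F^{-1},\qquad\bar x=F(2\max(t,1)).$$
Then $\tau\circ\Delta=\tau+\ell$. Since $F'\asymp1$ on $[0,t_*]$, on $(0,F(t_*)]$ we have
$$\tau'(x)\asymp1/x,\qquad\tau'(x)=(1+O(x))/x,\qquad\tau''(x)=O(x^{-2}).$$

Let $V_j=1-U_j$ for a generic observation $U$, and let $\eta_x=(\#\{j:V_j\le x\}-1)_+$. Its mean is $N(x)=xd-\Delta(x)$. Let $N_n(x)$ be its sample mean, and put
$$\alpha=N_n-N,\qquad\beta(x)=-\frac{\alpha(x)}{xd},\qquad\varepsilon(x)=\tau(\widehat\Delta(x))-\tau(x)-\ell.$$
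Thus $\varepsilon$ is the error of one iteration, on the logarithmic scale of the generator.

Near the origin, the bivariate densities of $V$ are $c_\psi+O(|v|)$, and the trivariate ones are bounded if $d\ge3$. For small $x\le y$ it follows that
$$\mathbb E(\eta_y-\eta_x)\lesssim y(y-x),\qquad\operatorname{Cov}(\eta_x,\eta_y)=\tbinom d2c_\psi x^2+O(x^2y).\tag{13}$$
For the first bound, $\eta_y\ne\eta_x$ requires one coordinate in $(x,y]$ and another below $y$. For the second, $\eta_x\eta_y$ equals the number of pairs of coordinates below $x$, unless two coordinates are below $x$ and a third is below $y$. In particular,
$$n\operatorname{Cov}\big(\beta(x),\beta(y)\big)=\frac{(d-1)c_\psi}{2d}\,\frac xy+O(x).\tag{14}$$

**Lemma 4.1 (Error of one iteration).** *We have $\mathbb E\|\widehat\Delta-\Delta\|_\infty^2\lesssim1/n$. On an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim n^{-2}$, the following hold.*

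1. *For $x\in[n^{-1/3},\bar x]$, $\ |\varepsilon(x)|\lesssim\|\widehat\Delta-\Delta\|_\infty/x$ and $|\varepsilon(x)|\lesssim L/\sqrt n$.*
2. *For $x,x'\in[n^{-1/3},L^{-1/4}]$ with $x'=x(1+O(L^2/\sqrt n))$,*
$$\varepsilon(x')=\beta(x)+O\big(\sqrt{xL/n}+n^{-3/5}\big).$$

**Proof:** The value $\widehat\Delta(k/n)$ is the proportion of rows in which some $V$-rank is at most $k$. Replacing these rank thresholds by $k/n$ changes the proportion by at most the sum of the $d$ marginal Kolmogorov distances. Hence $\|\widehat\Delta-\Delta\|_\infty$ is at most this sum, plus the Kolmogorov distance for $\min_jV_j$, plus $d/n$. The Dvoretzky-Kiefer-Wolfowitz inequality gives the moment bound.

Let $\mathcal E$ be the event on which the following bounds hold with sufficiently large constants:

* (a) $\|\widehat\Delta-\Delta\|_\infty\lesssim\sqrt{L/n}$;
* (b) for $k\ge L$, the $k$-th order statistic of each column of $V$ is within $O(\sqrt{kL}/n)$ of $k/n$;
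* (c) $|\alpha(y)-\alpha(x)|\lesssim\sqrt{y(y-x)L/n}+L/n$ for $0\le x\le y\le2L^{-1/4}$.

Each fails with probability $O(n^{-2})$. For (a), use the preceding paragraph. For (b), use Bernstein's inequality for binomial counts. For (c), use Bernstein's inequality with (13) and $0\le\eta_y-\eta_x\le d$ on the grid $n^{-1}\mathbb Z$, and then the monotonicity of $N_n$ and $N$.

Each column contains exactly $k$ ranks that are at most $k$. For $x=k/n$ this gives the exact identity
$$xd-\widehat\Delta(x)=\frac1n\sum_i\big(\#\{j:\text{the rank of }V_{ij}\text{ is at most }k\}-1\big)_+.$$
By (b), for all $x\in[n^{-1/3},L^{-1/4}]$ the left side lies between $N_n(x-h)$ and $N_n(x+h)$, with $h\asymp\sqrt{xL/n}$. By (13) and (c),
$$\frac{|\widehat\Delta(x)-\Delta(x)+\alpha(x)|}x\lesssim h+\sqrt{\frac{hL}{nx}}+\frac L{nx}\lesssim\sqrt{xL/n}+n^{-3/5}.$$
In this range, (c) also gives $|\beta(x)|\lesssim\sqrt{L/n}$, and $|\beta(x')-\beta(x)|\lesssim n^{-3/5}$ for $x'$ as in assertion 2. A Taylor expansion of $\tau$ at $\Delta(x)=xd(1+O(x))$ now proves assertion 2.

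The first bound in assertion 1 follows from (a) and the mean value theorem. The second follows from the first when $x\ge L^{-1/4}$, and from assertion 2 otherwise. □

**Proposition 4.1 (Attainment of the bound).** *With $t$ and $\rho$ as above, uniformly in $\psi\in\mathcal V_\rho$,*
$$\frac nL\,\mathbb E_\psi\big(\widehat\psi(t)-\psi(t)\big)^2\longrightarrow\frac{\sigma^2_\psi(t)}m.$$
*For each such $\psi$, $\sqrt{n/L}\,(\widehat\psi(t)-\psi(t))$ converges in law to a centred normal variable with this variance. If $t$ is a node, the risk is $O(1/n)$ uniformly.*

**Proof:** Write $t=a\,d^j$, $y_k=F(d^{-k})$ and $x_k=F(a\,d^{-k})$. Note that $y_{K+m}\gtrsim n^{-1/(2m)}\ge n^{-1/4}$. We first work on $\mathcal E$.

*Step 1: the descent.* By Lemma 4.1 and the monotonicity of $\widehat\Delta$, each application of $\widehat\Delta^{-1}$ lowers $\tau$ by $\ell+O(L/\sqrt n)$. By induction, for $k\le K+m$ the point $\widehat y_k$ stays in $[n^{-1/3},\bar x]$, and
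$$\widehat y_k=y_k\big(1+O(L^2/\sqrt n)\big),\qquad\tau(\widehat y_k)=-k\ell-\sum_{i=1}^k\varepsilon(\widehat y_i).$$

*Step 2: the interpolation.* Let $\widehat t=F^{-1}(\widehat y_K)=O(n^{-1/(2m)})$ and $\xi=\sum_{i=1}^{m-1}|\varepsilon(\widehat y_{K+i})|$. Step 1 gives $\widehat y_{K+i}=F(\widehat t\,d^{-i})+O(\widehat t\,\xi)$ for $0\le i<m$.

The function $v\mapsto F(\widehat t\,v)$ has $(m+1)$-th derivative $O(\widehat t^{\,m+1})$, and the $m+1$ interpolation points are fixed. Hence $\Pi(a)=F(a\widehat t\,)+O(\widehat t\,\xi+\widehat t^{\,m+1})$, so that
$$\tau(\Pi(a))=\ln a+\tau(\widehat y_K)+O(\xi+n^{-1/2}).$$

*Step 3: the ascent.* Put $\widehat x_K=\Pi(a)$ and $\widehat x_{k-1}=\widehat\Delta(\widehat x_k)$. As in Step 1, $\widehat x_k=x_k(1+O(L^2/\sqrt n))$ for $-j\le k\le K$. Since $\widehat x_{-j}=1-\widehat\psi(t)$,
$$\tau\big(1-\widehat\psi(t)\big)-\ln t=\sum_{k=1-j}^K\varepsilon(\widehat x_k)-\sum_{k=1}^K\varepsilon(\widehat y_k)+O(\xi+n^{-1/2}).\tag{15}$$

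Let $k_0=O(\ln L)$ be the least integer with $F(d^{1-k_0})\le L^{-1/4}/2$. By Lemma 4.1 and geometric summation, the terms with $k<k_0$ total $O(L^{1/4}\|\widehat\Delta-\Delta\|_\infty)$. The terms with $k\ge k_0$ total
$$B_n+O\big(L^{-1/8}\sqrt{L/n}+Ln^{-3/5}\big),\qquad B_n=\sum_{k=k_0}^K\big(\beta(x_k)-\beta(y_k)\big).$$
Lemma 4.1 and (14) also give $\mathbb E[\xi^21_{\mathcal E}]\lesssim1/n$.

On $\mathcal E$, the quantity (15) is $O(L^2/\sqrt n)$. Linearizing $s\mapsto\psi(te^s)$ therefore costs only $O(L^4/n)$. Off $\mathcal E$, we use $|\widehat\psi(t)-\psi(t)|\le1$ and $|B_n|\lesssim n^{1/4}$. Altogether,
$$\mathbb E\big(\widehat\psi(t)-\psi(t)-t\psi'(t)B_n\big)^2=o(L/n).\tag{16}$$

*Step 4: the variance.* For small $v\le v'$ we have $F(v)/F(v')=v/v'+O(v)$. These errors, and those in (14), sum to $O(1)$ over all pairs of indices. Therefore
$$n\operatorname{Var}B_n=\frac{(d-1)c_\psi}d\sum_{k,k'=k_0}^K\Big(e^{-|k-k'|\ell}-e^{-|\ln a+(k'-k)\ell|}\Big)+O(1).$$
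The double sum equals $(K-k_0)(\Gamma(0)-\Gamma(\ln a))+O(1)$. By (12) and the definition of $K$,
$$\frac nL\operatorname{Var}B_n\longrightarrow c_\psi\,\frac{(a-1)(d-a)}{2m\,a\,d\,\ell}.$$
With (16), this proves the first assertion.

The variable $B_n$ is the mean of $n$ independent, identically distributed, centred variables bounded by $O(n^{1/4})$. Lindeberg's theorem gives the limit law.

At a node, the estimator reduces to $|j|$ iterations starting from $1-u_0$. On $\mathcal E$, each has error $O(\|\widehat\Delta-\Delta\|_\infty)$, so the risk is $O(1/n)$. □

Since $\sup_{\psi\in\mathcal V_\rho}\sigma_\psi^2(t)\to\sigma_\phi^2(t)$ as $\rho\downarrow0$, Propositions 3.2 and 4.1 prove Theorem 1.1.

## Conclusions

Near a regular generator, the diagonal identifies the copula, but keeping only the empirical diagonal changes the rate of estimation. Between nodes, the self-nested diagonal method can be improved to the risk $\sigma^2_\phi(t)\ln n/(mn)$, and no further in the local minimax sense.

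The estimator of Definition 4.1 uses the smoothness index $m$, and it need not itself be $d$-monotone. Adaptation to $m$, shape constraints and simultaneous confidence bands are natural continuations. The results do not cover $m<d$, or upper tail dependent families such as those of Gumbel and Joe.

## Annex

Table 1 gives the constant $c_\phi$ for the usual regular families. Neither regularity nor $c_\phi$ is affected by standardization.

For the Clayton generator, (1) follows by differentiation. The other three generators have the form $\sum_{j\ge1}p_je^{-jt}$, with $p_1>0$ and nonnegative coefficients that decay geometrically. Hence $(-1)^k\phi^{(k)}\asymp e^{-t}$ for every $k$.

| Copula | $\phi(t)$ before standardization | $\lambda(t)$ | $c_\phi$ |
|---|---|---|---|
| Independence | $e^{-t}$ | $1$ | $1$ |
| Ali-Mikhail-Haq, $\vartheta\in[0,1)$ | $(1-\vartheta)/(e^t-\vartheta)$ | $1$ | $1+\vartheta$ |
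| Frank, $\vartheta>0$ | $-\vartheta^{-1}\ln\big(1-(1-e^{-\vartheta})e^{-t}\big)$ | $1$ | $\vartheta/(1-e^{-\vartheta})$ |
| Clayton, $\vartheta>0$ | $(1+\vartheta t)^{-1/\vartheta}$ | $1/(1+t)$ | $1+\vartheta$ |

Table 1: Generators that are $m$-regular for every $m$, with the constant entering Theorem 1.1.
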